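\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm}

\title{A Short Proof of the Uniqueness of Greedy Matchings \\
in Vertex-Ordered Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\eset}{\emptyset}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Simon's theorem that a finite bipartite graph
whose vertex classes $L$ and $R$ are linearly ordered has exactly one
greedy matching. The original proof verifies that a rewriting system is
locally confluent and then applies Newman's lemma. Ours consists of a
single observation. If the vertices of $L$ queue up to choose their
partners, then a greedy step, from either side, only hands some vertex
the partner that it would have chosen anyway.
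\end{abstract}

\section{Introduction} \label{sec:introduction}

Let $G = (L,R,E)$ be a bipartite graph in which each of the classes $L$
and $R$ is ranked from best to worst, without ties. Such a graph is
called \emph{vertex-ordered}. A \emph{greedy matching} arises from the
empty matching by repeating the following step as long as possible:
\begin{enumerate}
\item
Decide on one of the two classes, and find its best unmatched vertex $z$
that still has an unmatched neighbor.
\item
Join $z$ to the best of its unmatched neighbors.
\end{enumerate}
Matchings of this kind are used in machine teaching~\cite{FGHHT2024,S2024},
where $L$ consists of concepts, $R$ consists of labeled samples, and the
edges record consistency. The partner of a concept is the sample by which
it is taught.

Simon~\cite[Theorem~2.2]{S2024} proved that the greedy matching is unique,
although the class may be chosen anew in every step. The reason is visible
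in a small case.

\begin{example}
Let $L = \{x_1,x_2,x_3\}$ and $R = \{y_1,y_2,y_3\}$, where a smaller index
is better. Let $x_1$ and $x_2$ both be adjacent to $y_2$ and $y_3$, and
let $x_3$ be adjacent to $y_1$ and $y_2$. If $x_1,x_2,x_3$ choose one after
the other, they obtain $y_2,y_3,y_1$, respectively. If the first step is
made from $R$ instead, then $x_3$ jumps the queue and receives $y_1$ at
once. This changes nothing: nobody ahead of $x_3$ could have taken $y_1$,
and $x_3$ would have taken it in its turn.
\end{example}

\noindent
We turn this observation into proofs of the following statements:
\begin{enumerate}
\item
The greedy matching is unique (Theorem~\ref{th:unique}). The proof takes
a few lines and relies on no other result.\footnote{Its starting point is
an observation of Karp, Vazirani and Vazirani~\cite{KVV1990}.
Section~\ref{subsec:earlier} describes this debt and compares the proof
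with the known ones.}
\item
The outcome remains unique if we start from an arbitrary matching and allow
any two unmatched vertices that are each other's first choice to be joined
(Corollary~\ref{cor:any-start}). This requires no further argument, and it
includes the unique-sink property established in Simon's proof.
\end{enumerate}

\begin{description}
\item[Convention:] As in~\cite{S2024}, graphs are finite. The edge between
$x \in L$ and $y \in R$ is written $xy$.
\end{description}

\section{Queues and Greedy Matchings} \label{sec:queues}

Section~\ref{subsec:greedy} contains the formal definitions and the
complete proof. Section~\ref{subsec:earlier} relates the proof to earlier
work.

\subsection{Greedy Matchings} \label{subsec:greedy}

Fix a vertex-ordered bipartite graph $G = (L,R,E)$. Given a matching $M$,
we call a vertex \emph{free} if $M$ does not match it. Let $L_M$
(resp.~$R_M$) consist of the free vertices in $L$ (resp.~in $R$) that have
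a free neighbor. Unless $M$ is maximal, both sets are non-empty, and a
\emph{greedy step} adds to $M$ an edge $xy$ selected by one of two rules:
\begin{description}
\item[L-Rule:] $x$ is the best vertex in $L_M$, and $y$ is its best free
neighbor.
\item[R-Rule:] $y$ is the best vertex in $R_M$, and $x$ is its best free
neighbor.
\end{description}
A \emph{greedy matching} is a maximal matching that can be reached from
$\eset$ by greedy steps. The free neighbors of $y$ lie in $L_M$ and those
of $x$ lie in $R_M$. Hence, under either rule,
\begin{equation} \label{eq:mutual}
\mbox{each of $x$ and $y$ is the best free neighbor of the other.}
\end{equation}

We write $Q(M)$ for the matching that the following \emph{queue} produces
from $M$:
\begin{description}
\item[Queue:] The vertices of $L$ have one turn each, from best to worst.
A vertex that, in its turn, is free and has a free neighbor is matched with
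its best free neighbor. Any other vertex does nothing.
\end{description}

\begin{theorem}[Simon~\cite{S2024}] \label{th:unique}
A vertex-ordered bipartite graph has exactly one greedy matching,
namely $Q(\eset)$.
\end{theorem}

\begin{proof}
A greedy matching exists because greedy steps enlarge the matching and can
be made until it is maximal.

We claim that $Q(M) = Q(M')$ for every greedy step from $M$ to
$M' = M \cup \{xy\}$. By~(\ref{eq:mutual}), no free vertex ahead of $x$ in
the queue is adjacent to $y$. The vertices ahead of $x$ therefore make the
same choices whether the queue starts from $M$ or from $M'$, and none of
them takes $y$. Then it is the turn of $x$. In the queue started from $M$,
it takes $y$, again by~(\ref{eq:mutual}). In the queue started from $M'$,
it already has $y$. From here on the two queues coincide, which proves the
claim.

Consequently, every greedy matching $M$ satisfies $Q(M) = Q(\eset)$.
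But $Q(M) = M$, since nothing can be added to a maximal matching.
\end{proof}

\noindent
The proof of the claim uses no property of a step other
than~(\ref{eq:mutual}), and it applies to every matching $M$. We have
therefore also shown:

\begin{corollary} \label{cor:any-start}
Let $M_0$ be any matching in $G$. Add edges to it one at a time, each
satisfying~(\ref{eq:mutual}) at the moment of its insertion, until the
matching is maximal. Then the result is $Q(M_0)$.
\end{corollary}

In the language of~\cite{S2024}, the matching $Q(M_0)$ represents the only
sink of the rewriting system $D_G$ that is reachable from the vertex
representing $M_0$. Thus $D_G$ satisfies the unique-sink condition and, in
particular, is confluent.

\subsection{Earlier Proofs} \label{subsec:earlier}

The queue is the familiar serial dictatorship. It is also the algorithm
{\sc Ranking} of Karp, Vazirani and Vazirani~\cite{KVV1990} with both
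orderings fixed, and their duality principle is the closest predecessor of
our argument. It says that using the L-rule throughout gives the same
matching as using the R-rule throughout. It rests on the observation that
the best vertex of one class and its best neighbor are joined by both
procedures, so that this pair can be deleted and induction applied.
Ferri et al.~\cite[Theorem~1]{FGHHT2024} prove the same statement by
induction along one of the orderings. Both results concern the two
sequences of steps that never switch sides. What we add is to read the
observation as an invariance of $Q$ under a single step from an arbitrary
matching, which settles all sequences at once. Proving uniqueness of normal
forms by means of such an invariant is a standard device in rewriting;
compare the confluent strategies in~\cite{L2020}.

We know of two earlier routes to the full theorem.
\begin{enumerate}
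\item
Simon~\cite{S2024} forms the digraph of all matchings, shows that two
distinct greedy steps from the same matching can be completed to a diamond,
and appeals to Newman's lemma~\cite{N1942}. The lemma needs its own
induction over the height of the vertices in that digraph. In our proof the
final matching is named in advance, so that two competing steps never have
to be reconciled and Newman's lemma has no counterpart.
\item
A shorter route is implicit in the literature on stable matchings with
master lists~\cite{IMS2008}. Eden, Feige and Feldman~\cite[Section~1]{EFF2018}
remark that a vertex-ordered bipartite graph has a unique stable matching
and that the queue finds it. To pass from~(\ref{eq:mutual}) to
Theorem~\ref{th:unique} along these lines, one proves two facts. First,
every greedy matching is stable, as is seen from the earliest step that
touches a supposed blocking edge. Second, any two stable matchings are
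equal, as is seen from a best-ranked edge in their symmetric difference.
(One can also phrase this in terms of the greedy matching for an ordering
of the edges, as studied in~\cite{BFS2012}.) Our proof replaces these two
extremal arguments by one direct verification. It needs no characterization
of greedy matchings, no ordering of the edges and no minimal counterexample.
In return, it says nothing about stability.
\end{enumerate}

\end{document}
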